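# Agnostic Learning with Memory Proportional to the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a learner needs when it sees noisy examples one at a time and cannot return to them. Consider a class of VC dimension $d$ whose best classifier has error $\eta$. We give a one-pass learner that reaches error $\eta+\epsilon$ after reading $O(d\eta/\epsilon^2)+\tilde O(d/\epsilon)$ examples, of which it stores only $O(d\eta^2/\epsilon^2)+\tilde O(d)$. The leading term of the sample size is optimal even for learners with unlimited memory, and the learner does not need to know $\eta$. We also prove that the memory bound is optimal up to logarithmic factors for worst-case classes, even if the stream is allowed to be much longer. As an application, we extend the known quantum speedup for realizable PAC learning to the agnostic model.

## 1 Introduction

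Training data often arrive faster than they can be stored. A learner in this position must decide, as each example goes by, what to remember about it. It is natural to ask how much can be forgotten without any loss in statistical efficiency.

The two ends of the noise scale behave very differently. Without noise, boosting by filtering learns from a nearly optimal number of examples using memory polylogarithmic in $1/\epsilon$ (Schapire, 1990; Freund, 1995). With heavy noise, memory polynomial in $1/\epsilon$ can be unavoidable. Following Steinhardt, Valiant and Wager (2016) and Raz (2016), Garg, Kothari, Liu and Raz (2021) considered parities on $d$ bits whose labels are correct with probability $1/2+\epsilon$. They showed that a learner needs either $\Omega(d^2/\epsilon)$ bits, the size of $d/\epsilon$ examples, or exponentially many examples.

Many learning problems lie between these ends: the best classifier in the class has an error $\eta$ that is small but positive. The optimal sample complexity then has leading term $d\eta/\epsilon^2$ (Devroye and Lugosi, 1995; Hanneke, Larsen and Zhivotovskiy, 2024; see also Mathiasen, Qian and Zhivotovskiy, 2026). The learners that attain it hold their whole sample, and the known ways to save memory each give something up. Streaming $\epsilon$-approximations have size polynomial in $1/\epsilon$ however small $\eta$ is (Bagchi et al., 2007). Smooth boosting with logarithmically many rounds guarantees only a constant multiple of $\eta$ (Chen, Balcan and Chau, 2016). Agnostic boosting reaches $\eta+\epsilon$ (Kalai and Kanade, 2009; Feldman, 2010; see also Barak, Hardt and Kale, 2009), and for finite classes a version tuned to small $\eta$ may well use memory comparable to ours. In its standard form, however, it takes a fresh sample in each of at least about $\eta^2/\epsilon^2$ rounds, which multiplies the sample complexity by that factor.

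In this work we show that a sample-efficient learner needs to store only about as many examples as the best classifier gets wrong. One ingredient is an observation of Balcan and Hanneke (2012): once a classifier $h_0$ of error $O(\eta+\epsilon)$ is available, the labels of a sample are described by the short list of its mistakes. They use this to learn with $\tilde O(d\eta^2/\epsilon^2)$ class-conditional queries. Hanneke (2025) obtains the same leading term for label queries, by isolating a region of small probability in which the hard decisions are made. We use such a region as well.

Both of those algorithms have free use of a large unlabeled sample, and it is the unlabeled data that make memory difficult. To compare $h_0$ with a competitor, we must know how many mistakes the competitor repairs and also how many it introduces. The second number depends on the examples that $h_0$ gets right. These form almost the entire stream, and different competitors depend on different parts of it.

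**Our Results** To our knowledge, these are the first nearly tight bounds on the memory of agnostic learning as a function of the noise rate.

1. Every class of VC dimension $d$ can be learned to error $\eta+\epsilon$ in one pass over $O(d\eta/\epsilon^2)+\tilde O(d/\epsilon)$ examples, storing $O(d\eta^2/\epsilon^2)+\tilde O(d)$ of them. Neither leading term has a logarithmic factor. The learner knows neither $\eta$ nor the marginal distribution.

2. For streams of length $n\ge d$, once $d$ exceeds a constant times $\log^2 n$, there is a class with $O(\log n)$-bit examples on which every one-pass learner needs $\Omega(d\eta^2/\epsilon^2)$ bits. This holds for arbitrary uses of memory.

3. A quantum learner that can run the example-preparing circuit and its inverse needs only $O(d\eta^{3/2}/\epsilon^2)+\tilde O(d/\sqrt\epsilon)$ calls. Whether the realizable speedup of Salmon, Strelchuk and Gur (2024) extends to agnostic learning is Open Problem 9 of Chatterjee (2026). We show that it does, as a saving of a factor of about $\sqrt{\eta+\epsilon}$.

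The first result is our main contribution, and the second shows that it is tight. The recent preprint arXiv:2612.50783 also studies sample–memory tradeoffs under random label noise, and we claim no priority for the constant-noise case of the lower bound. Our learner is improper, and we do not bound its running time.

## 2 Formal Setting

There is an instance space $\mathcal X$, a label space $\mathcal Y=\{-1,+1\}$, and an unknown distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ with marginal $P$ on $\mathcal X$. The error of $h:\mathcal X\to\mathcal Y$ is $\mathrm{err}(h)=\mathcal D\{(x,y):h(x)\ne y\}$. We fix a class $\mathbb C$ of VC dimension at most $d$, where $d\ge1$, and make the usual measurability assumptions. The *noise rate* is $\eta=\inf_{h\in\mathbb C}\mathrm{err}(h)$. To shorten the proofs we assume that some $h^*\in\mathbb C$ attains it.

We take $\epsilon,\delta\in(0,1/2]$ and write $\kappa=d+\ln(1/\delta)$. The notation $\tilde O$ hides a factor polynomial in $\log(1/\epsilon)$.

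A *one-pass learner* reads i.i.d. examples from $\mathcal D$ and carries only a state from each example to the next. The new state may be any function of the old state, the current example, the time, and the learner's random coins. The output is a classifier, not necessarily in $\mathbb C$, determined by the final state and the coins. As in the branching-program model of Raz (2016), memory is the size of the state, and the computation between two examples is free.

We state upper bounds in *words*. A word holds one example or one integer no larger than the length $n$ of the stream. For finite $\mathcal X$, a word is $O(\log(n|\mathcal X|))$ bits.

**Definition 1.** The *memory complexity* $\mathrm{MC}(\epsilon,n,\mathbb C,\eta)$ is the least $B$ for which there is a one-pass learner with at most $2^B$ states and the following guarantee. For every $\mathcal D$ of noise rate at most $\eta$, after $n$ examples it outputs, with probability at least $2/3$, a classifier whose error exceeds the noise rate by at most $\epsilon$.

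## 3 Memory in the Agnostic Model

We place no restriction on the noise other than its rate. The results of this section combine to give the following characterization.

**Theorem 2.** *Let $\epsilon,\eta\le1/4$. There is $n_0=O(d\eta/\epsilon^2)+\tilde O(d/\epsilon)$ with the following property. Let $n\ge n_0$ and $\ell=\lceil\log_2 4n\rceil$, and suppose $d\ge32\ell^2$. Among classes of VC dimension at most $d$ whose instances have at most $4\ell+1$ bits,*
$$\max_{\mathbb C}\ \mathrm{MC}(\epsilon,n,\mathbb C,\eta)=\tilde\Theta\Big(d+d\,\frac{\eta^2}{\epsilon^2}\Big),$$
*where $\tilde\Theta$ hides factors polynomial in $\log n$.*

Thus the memory is smaller than the sample complexity by a factor of about $\eta+\epsilon$. There is also essentially no tradeoff between the two resources. The stated memory suffices at the optimal sample size, and a polynomially longer stream does not reduce it.

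### 3.1 Proof of the Lower Bound

Suppose first that $\eta<2\epsilon$. Take all labelings of $d$ points, the uniform marginal, and no noise. By Hoeffding's inequality, a fixed output has error at most $1/4$ for at most an $e^{-d/8}$ fraction of the labelings. Hence $2^Be^{-d/8}\ge2/3$, so $B=\Omega(d)$. The next theorem covers the remaining case.

**Theorem 3.** *Let $0<2\epsilon\le\eta\le1/4$ and $\ell=\lceil\log_24n\rceil$, and suppose $32\ell^2\le d\le n$. There is a class $\mathbb C$ of VC dimension at most $d$ on $2^{4\ell}+1$ points such that*
$$\mathrm{MC}(\epsilon,n,\mathbb C,\eta)\ge\frac{d\eta^2}{200\,\epsilon^2}-2.$$

**Proof.** We use a class with bounded independence, and expand the law of the learner's state in powers of the label bias. We split the expansion as Forbes and Kelley (2018) do in their analysis of bounded independence plus noise, a notion due to Haramaty, Lee and Viola (2018).

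*The hard distributions.* Let $q=2^\ell$ and $k=\lfloor d/(8\ell)\rfloor$. Let $\mathbb F$ be the field with $q^4$ elements, and let $\mathcal X=\mathbb F\cup\{x_0\}$. Fix a balanced map $\chi:\mathbb F\to\mathcal Y$. For each polynomial $f$ over $\mathbb F$ of degree less than $2k$, put in $\mathbb C$ the classifier that equals $\chi(f(x))$ on $\mathbb F$ and $+1$ at $x_0$. Then $|\mathbb C|\le q^{8k}\le2^d$, so the VC dimension is at most $d$. Draw the target $h$ by choosing $f$ uniformly. Its values on $\mathbb F$ are $2k$-wise independent uniform signs.

Set $\rho=2\eta+4\epsilon\le1$ and $\alpha=4\epsilon/\rho\le\min\{1/2,\,2\epsilon/\eta\}$. With probability $1-\rho$ the example is $(x_0,+1)$. Otherwise $x$ is uniform on $\mathbb F$, and $y=h(x)$ with probability $(1+\alpha)/2$. The noise rate is $\rho(1-\alpha)/2=\eta$.

Call a classifier $g$ *good for* $h$ if $\mathrm{err}(g)\le\eta+\epsilon$. Since $\rho\alpha=4\epsilon$, this requires $\sum_{x\in\mathbb F}g(x)h(x)\ge|\mathbb F|/2$. For fixed $g$, the $2k$-th moment of this sum is the same as for independent signs, so it is at most $(2k|\mathbb F|)^k$. Therefore
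$$\Pr_h[g\text{ is good for }h]\le(8k/|\mathbb F|)^k\le4^{-k}.\tag{1}$$

*Removing repeated points.* Partition $\mathbb F$ into $q^2$ blocks of size $q^2$. The *pattern* of a stream records, for each example, whether it is $x_0$ and otherwise its block. The pattern is independent of $h$, and it repeats a block with probability at most $n^2/(2q^2)\le1/32$. We can therefore fix the learner's coins and a pattern without repeats so that the success probability, averaged over $h$, is at least $1/2$.

The steps that read $x_0$ are now deterministic, and we merge them into the neighboring steps. What remains is a deterministic learner with at most $2^B$ states and $n'\le n$ steps. Its instances $x_1,\dots,x_{n'}$ are uniform on distinct blocks. Let $v_t$ be its state after $t$ steps, and let $g_v$ be its output from final state $v$.

*The terms of the expansion.* Let $\mathbb E_0$ denote expectation when each $x_t$ is uniform on its block and each $y_t$ is a uniform sign, all independently. Put $\xi_t=y_th(x_t)$. Given $h$, the stream has density $\prod_t(1+\alpha\xi_t)$ with respect to this law. Let $e_j$ be the $j$-th elementary symmetric polynomial, and define
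$$\Phi_{t,j}(v,h)=\alpha^j\,\mathbb E_0\big[\mathbb I[v_t=v]\,e_j(\xi_1,\dots,\xi_t)\big],\qquad\Gamma=(e2^B)^{2\alpha^2/\ln q}.$$
We claim that for all $t$ and all $j<k$,
$$\sum_v\sqrt{\mathbb E_h\,\Phi_{t,j}(v,h)^2}\ \le\ 2^{-j}\,\Gamma.\tag{2}$$

Fix $v$ with $p_v=\mathbb E_0\,\mathbb I[v_t=v]>0$. Draw two independent streams of length $t$ from the law $\mathbb E_0$, each conditioned on $v_t=v$. Let $N$ be the number of times $i$ at which their instances $x_i$ and $x_i'$ coincide. Expanding the square gives a sum over pairs of $j$-element sets of times. By $2k$-wise independence and the disjointness of the blocks, averaging over $h$ kills a term unless the two sets are equal and $x_i=x_i'$ throughout that set. Hence
$$\mathbb E_h\,\Phi_{t,j}(v,h)^2\le\alpha^{2j}p_v^2\ \mathbb E\binom Nj.$$

If the second stream were unconditioned, $N$ would be binomial with parameters $t$ and $q^{-2}$. Conditioning multiplies probabilities by at most $1/p_v$, so $\mathbb E\,q^N\le(1+1/q)^t/p_v\le e/p_v$. Let $\lambda=4\alpha^2$, so that $\lambda\le1\le\ln q$. We have $\binom Nj\le\lambda^{-j}e^{\lambda N}$, and Jensen's inequality gives $\mathbb E\,e^{\lambda N}\le(e/p_v)^{\lambda/\ln q}$. The left side of (2) is thus at most
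$$2^{-j}\sum_vp_v\,(e/p_v)^{2\alpha^2/\ln q}.$$
A second use of Jensen's inequality bounds this sum by $\Gamma$, which proves (2).

*Summing the terms.* Group the monomials of degree at least $k$ by their $k$-th smallest index:
$$\prod_{t\le n'}(1+\alpha\xi_t)=\sum_{j<k}\alpha^je_j(\xi_1,\dots,\xi_{n'})+\sum_{t\le n'}\alpha^{k-1}e_{k-1}(\xi_1,\dots,\xi_{t-1})\cdot\alpha\xi_t\prod_{i>t}(1+\alpha\xi_i).$$
To obtain the success probability, multiply by the indicator that the output is good for $h$ and apply $\mathbb E_h\mathbb E_0$. By Cauchy–Schwarz, (1) and (2), the first sum contributes
$$\sum_{j<k}\sum_v\mathbb E_h\big[\Phi_{n',j}(v,h)\,\mathbb I[g_v\text{ is good for }h]\big]\le2\cdot2^{-k}\Gamma.$$

In the $t$-th term of the second sum, the output depends on the first $t-1$ examples only through $v_{t-1}$. Also $\mathbb E_0\big|\alpha\xi_t\prod_{i>t}(1+\alpha\xi_i)\big|=\alpha$. So this term contributes at most
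$$\alpha\sum_v\mathbb E_h|\Phi_{t-1,k-1}(v,h)|\le2^{-k}\Gamma.$$

Altogether $1/2\le(n+2)2^{-k}\Gamma$, which gives $\log_2\Gamma\ge k-\ell\ge d/(16\ell)$. By the definition of $\Gamma$,
$$B+2\ge\frac{d\ln2}{32\alpha^2}\ge\frac{d\eta^2}{200\,\epsilon^2}.\qquad\blacksquare$$

### 3.2 Upper Bound

We first suppose that we are given a classifier $h_0$ and a number $\beta\le1$ with $\mathrm{err}(h_0)\le\beta$. We show how to reach error $\eta+\gamma$ while storing roughly a $\beta$ fraction of the stream. Section 3.3 supplies $h_0$ and $\beta$.

For a region $G\subseteq\mathcal X$, define
$$W(G)=\mathcal D\{(x,y):x\in G,\ h_0(x)\ne y\},\qquad\mathrm{gain}(G)=2W(G)-P(G).$$
Flipping the predictions of $h_0$ on $G$ lowers its error by exactly $\mathrm{gain}(G)$. The gain is additive over disjoint regions, and $\mathrm{gain}(G)\le W(G)$.

Let $\mathcal G$ consist of the empty set and the regions $\{x:g(x)\ne h_0(x)\}$ for $g\in\mathbb C$. Its VC dimension is at most $d+1$, and this remains true after intersecting its members with a fixed region. Let $G^*$ be the region of $h^*$, so that $\mathrm{err}(h_0)-\mathrm{gain}(G^*)=\eta$. Let $F_0=\{(x,y):h_0(x)\ne y\}$.

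We access the stream through a single operation. For $F\subseteq\mathcal X\times\mathcal Y$, the call $\mathrm{Keep}(F,b,m)$ reads the next $m$ examples and stores those in $F$, together with their positions. The number $b$ is our intended upper bound on $\mathcal D(F)$. The *load* of the call is $bm$. The call is *regular* if $\mathcal D(F)\le b$ and it stores at most $2bm$ examples. The stored examples determine the empirical frequency, among all $m$ examples, of every subset of $F$. We mark such empirical quantities with a hat.

Throughout, $c$ is a sufficiently large universal constant, and for $t\le1/2$ we write
$$m(t,\delta)=\Big\lceil\frac ct\Big(d\ln\frac1t+\ln\frac1\delta\Big)\Big\rceil.$$

Algorithm 1 alternates between two phases. Phase 1 finds a region of probability $O(\beta)$ that contains much of the $W$-mass of the part of $G^*$ not yet handled. Phase 2 stores every example in that region and decides which predictions to flip there.

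> **Algorithm 1: Improving a Classifier**
>
> **Input:** $h_0$, $\beta$, accuracy $\gamma\in(0,\beta]$, confidence $\delta$.
>
> 1. Let $R_0=\emptyset$ and $I=\lceil\log_2(2\beta/\gamma)\rceil$.
> 2. For $i=0,\dots,I-1$, with $a_i=\beta2^{-i}$, $\gamma_i=\gamma/(4(i+1)^2)$ and $\delta_i=\delta2^{-i-2}$:
>    - (a) Run Phase 1 on $\{G\setminus R_i:G\in\mathcal G\}$, $a_i$, $\delta_i$, and obtain $T$.
>    - (b) Let $S_i=T\setminus R_i$ and $R_{i+1}=R_i\cup S_i$.
>    - (c) Run Phase 2 on $S_i$, $a_i$, $\gamma_i$, $\delta_i$, and obtain $\hat G_i\subseteq S_i$.
>
> **Output:** $h_0$ with its predictions flipped on $\bigcup_i\hat G_i$.

Phase 1 relies on the following subroutine. Given a family of small regions, it returns one moderately larger region that contains nearly all the $W$-mass of any fixed member of the family. It is not told which member we care about. Its update rewards a set only for points not yet covered, as in online set cover (Alon et al., 2003) and the label-space reduction of Cohen et al. (2025).

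> **Subroutine 1: Cover**
>
> **Input:** a nonempty family $\mathcal F$ of regions, of VC dimension at most $d+1$; $t\le\beta/2$; $\delta$.
>
> 1. Let $m=m(t,\delta/3)$ and $\tau=t/\beta$. Call $\mathrm{Keep}(F_0,\beta,m)$. Let $\mathcal F'\subseteq\mathcal F$ contain one representative of each trace of $\mathcal F$ on the stored instances. Give each representative weight $1$.
> 2. Call $\mathrm{Keep}(F_0,\beta,m)$ again. For $i=1,\dots,m$:
>    - (a) Let $U_i$ be the set of $x$ such that the members of $\mathcal F'$ containing $x$ carry at least a $\tau$ fraction of the current weight.
>    - (b) If the $i$-th example $(x_i,y_i)$ of this call was stored and $x_i\notin U_i$, double the weight of each member containing $x_i$.
>
> **Output:** $U=\{x:x\in U_i\text{ for at least }m/2\text{ values of }i\}$.

> **Phase 1: Locating Algorithm**
>
> **Input:** a family $\mathcal F$ of regions containing $\emptyset$, of VC dimension at most $d+1$; $a\le\beta$; $\delta$.
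>
> 1. Let $J=\lceil\log_2(1/\beta)\rceil$. If $J\le14$, return $\mathcal X$. Otherwise let $T_J=\mathcal X$ and $\delta'=\delta/(2J)$.
> 2. For $j=J,J-1,\dots,15$, with $t_j=a/(3j^2)$ and $r_j=2^{j-2}t_j$:
>    - (a) Call $\mathrm{Keep}(T_j\times\mathcal Y,\ 2^j\beta,\ m(r_j/4,\delta'))$.
>    - (b) Let $\mathcal F_j=\{G\cap T_j:G\in\mathcal F,\ \hat P(G\cap T_j)\le r_j/2\}$.
>    - (c) Let $T_{j-1}=\mathrm{Cover}(\mathcal F_j,t_j,\delta')$.
>
> **Output:** $T=T_{14}$.

> **Phase 2: Correcting Algorithm**
>
> **Input:** a region $S$; $a\le\beta$; accuracy $\gamma'\le a$; $\delta$.
>
> 1. Call $\mathrm{Keep}(S\times\mathcal Y,\ 2^{14}\beta,\ m)$ with $m=\big\lceil c\,a\big(d\ln(2^{15}\beta/a)+\ln(1/\delta)\big)/\gamma'^2\big\rceil$.
> 2. Among the regions $G\cap S$ with $G\in\mathcal G$ and $\hat P(G\cap S)\le3a$, let $\hat G$ maximize $2\hat W-\hat P$.
>
> **Output:** $\hat G$.

All choices are made by fixed rules. The next three lemmas analyze these procedures in turn, using the sampling bound in Lemma 10 of Appendix A. Every call reads fresh examples, so each lemma may be applied conditionally on everything that precedes the call.

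**Lemma 4.** *Fix $G\in\mathcal F$ before running Cover. The output always satisfies*
$$P(U)\le\frac{2\beta}t\,\sup_{H\in\mathcal F}P(H).$$
*With probability at least $1-\delta$, both calls to Keep are regular and $W(G\setminus U)\le21t$.*

**Proof.** For $x\sim P$, the weighted fraction of members containing $x$ has expectation at most $\sup_HP(H)$. By Markov's inequality, $P(U_i)\le\sup_HP(H)/\tau$. The first claim follows because $P(U)\le\frac2m\sum_iP(U_i)$.

For the second claim, apply Lemma 10 with $\theta=1/2$ to the first call and the sets $((H\triangle H')\times\mathcal Y)\cap F_0$, where $H,H'\in\mathcal F$. This family has VC dimension $O(d)$. With probability $1-\delta/3$, the call is regular and the representative $G'$ of $G$ satisfies $W(G\triangle G')\le t$. By Sauer's lemma and the choice of $c$,
$$\log_2|\mathcal F'|\le(d+1)\log_2\frac{em}{d+1}\le tm.$$

By a Chernoff bound, the second call is regular with probability $1-\delta/3$. Let $Z_i$ indicate that its $i$-th example lies in $F_0$ and has $x_i\in G'\setminus U_i$. The final weight of $G'$ is $2^{\sum_iZ_i}$. Each of the at most $2\beta m$ updates multiplies the total weight by at most $1+\tau$. Hence
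$$\sum_iZ_i\le\log_2|\mathcal F'|+\frac{2\beta m\tau}{\ln2}\le4tm.$$

Given the earlier examples, $Z_i$ has mean $p_i=W(G'\setminus U_i)$, so $e^{-Z_i}$ has conditional mean at most $e^{-p_i/2}$. It follows that $\exp(\sum_i(p_i/2-Z_i))$ has expectation at most $1$. By Markov's inequality, with probability $1-\delta/3$,
$$\sum_ip_i\le2\sum_iZ_i+2\ln(3/\delta).$$
When all three events hold, $\sum_ip_i\le10tm$. A point outside $U$ lies outside more than half of the $U_i$, so $W(G'\setminus U)\le\frac2m\sum_ip_i\le20t$. Adding $W(G\triangle G')$ completes the proof. $\blacksquare$

**Lemma 5.** *Fix $G\in\mathcal F$ before running Phase 1. With probability at least $1-\delta$, the following hold.*

- *All calls to Keep are regular, and $P(T)\le2^{14}\beta$.*
- *If $P(G)\le2a$, then $W(G\setminus T)\le a/2$.*

*The phase reads $O(\kappa\log^4(2/a)/a)$ examples and has total load $O(\kappa\beta\log^4(2/a)/a)$.*

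**Proof.** The case $J\le14$ is immediate. Otherwise we show by downward induction that $P(T_j)\le2^j\beta$. This is clear for $j=J$.

Assume it for $j$, and apply Lemma 10 to Step 2(a) with $\theta=1/2$, $b=2^j\beta$ and $t=r_j/4$. Since $b<2$ and $t\le b/(48j^2)$, its hypotheses are met. With probability $1-\delta'$, the call is regular and $\mathcal F_j$ has two properties:

- every member has probability at most $r_j$;
- it contains every $H\cap T_j$, with $H\in\mathcal F$, of probability at most $r_j/4$.

By the first property and Lemma 4, $P(T_{j-1})\le2\beta r_j/t_j=2^{j-1}\beta$. With probability $1-\delta'$ the calls inside Cover are regular too.

Now suppose $P(G)\le2a$. For $j\ge15$ we have $r_j/4=2^{j-4}a/(3j^2)\ge2a$, so $G\cap T_j\in\mathcal F_j$. We may then take this to be the fixed member in Lemma 4, and the same event gives $W((G\cap T_j)\setminus T_{j-1})\le21t_j$. Summing,
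$$W(G\setminus T_{14})\le\sum_{j\ge15}\frac{7a}{j^2}\le\frac a2.$$
The total failure probability is at most $2J\delta'=\delta$.

In round $j$, Cover reads $O(\kappa\log(2/a)/t_j)$ examples with $b=\beta$. Step 2(a) reads $O(\kappa\log(2/a)/(2^jt_j))$ examples with $b=2^j\beta$. Both have load $O(\kappa\beta\log(2/a)/t_j)$. The stated costs follow from $1/t_j\le3J^2/a$ and $J\le\log_2(2/a)$. $\blacksquare$

**Lemma 6.** *Suppose $P(S)\le2^{14}\beta$. With probability at least $1-\delta$, the call in Phase 2 is regular and*
$$\mathrm{gain}(\hat G)\ge\mathrm{gain}(G\cap S)-\gamma'\quad\text{for every }G\in\mathcal G\text{ with }P(G\cap S)\le2a.$$

**Proof.** Apply Lemma 10 with $t=a/2$ and $\theta=\gamma'/(36a)$ to the sets $(G\cap S)\times\mathcal Y$ and their intersections with $F_0$. On the resulting event, every region of probability at most $2a$ is eligible in Step 2, and every eligible region has probability at most $6a$. For an eligible region, $\hat W$ and $\hat P$ are each accurate to within $6\theta a$. Its empirical gain is therefore accurate to within $18\theta a=\gamma'/2$, and the claim follows. $\blacksquare$

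We now combine the two phases.

**Theorem 7.** *Suppose $\mathrm{err}(h_0)\le\beta\le1$ and $0<\gamma\le\beta$. With probability at least $1-\delta$, all calls made by Algorithm 1 are regular and its output has error at most $\eta+\gamma$. It reads $O(n_1)$ examples and has total load $O(\beta n_1)$, where*
$$n_1=\frac{\kappa\beta}{\gamma^2}+\frac{\kappa\log^5(4/\gamma)}\gamma.$$

**Proof.** For $i<I$ we have $a_i>\gamma/2>\gamma_i$, so the inputs to both phases are valid. In iteration $i$, apply Lemma 5 to the region $G^*\setminus R_i$, which is determined before the iteration begins. Then apply Lemma 6 to $S_i$. All of the conclusions hold with probability at least $1-2\sum_i\delta_i\ge1-\delta$, and we assume that they do.

Let $i^*$ be the first $i<I$ with $\mathrm{gain}(G^*\setminus R_i)\le0$, and let $i^*=I$ if there is none. We claim that
$$W(G^*\setminus R_i)\le a_i\quad\text{for all }i\le i^*.$$
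For $i=0$ this follows from $\mathrm{err}(h_0)\le\beta$. Suppose it holds for some $i<i^*$. The gain of $G^*\setminus R_i$ is positive, so
$$P(G^*\setminus R_i)<2W(G^*\setminus R_i)\le2a_i.\tag{3}$$
Lemma 5 then gives $W(G^*\setminus R_{i+1})\le a_i/2=a_{i+1}$, which proves the claim. In particular $\mathrm{gain}(G^*\setminus R_{i^*})\le\gamma/2$, since this gain is either nonpositive or at most $a_I\le\gamma/2$.

For $i<i^*$, inequality (3) and Lemma 6 give $\mathrm{gain}(\hat G_i)\ge\mathrm{gain}(G^*\cap S_i)-\gamma_i$. For $i\ge i^*$, Lemma 6 with $G=\emptyset$ gives $\mathrm{gain}(\hat G_i)\ge-\gamma_i$. The regions $S_i$ are disjoint and $\sum_i\gamma_i\le\gamma/2$. Hence
$$\mathrm{gain}\Big(\bigcup_i\hat G_i\Big)\ge\mathrm{gain}(G^*\cap R_{i^*})-\frac\gamma2\ge\mathrm{gain}(G^*)-\gamma,$$
and the output has error at most $\eta+\gamma$.

It remains to add up the costs. We have $d+\ln(1/\delta_i)=O(\kappa(i+1))$, $i+1\le\log_2(4/\gamma)$ and $\sum_i1/a_i\le4/\gamma$. By Lemma 5, the runs of Phase 1 read $O(\kappa\log^5(4/\gamma)/\gamma)$ examples in total, and their load is at most $\beta$ times this bound. The $i$-th run of Phase 2 reads
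$$O\big(\kappa(i+1)a_i/\gamma_i^2\big)=O\big((i+1)^52^{-i}\kappa\beta/\gamma^2\big)$$
examples with $b=O(\beta)$. These numbers sum to $O(\kappa\beta/\gamma^2)$. $\blacksquare$

### 3.3 Adapting to Unknown $\eta$

Algorithm 1 can also produce its own starting point. When $\gamma$ is a constant fraction of $\beta$, its load is only $\tilde O(\kappa)$. We use it in this way to halve the error bound repeatedly, until the noise prevents further progress.

> **Algorithm 2: One-Pass Agnostic Learner**
>
> **Input:** $\epsilon$, $\delta$.
>
> 1. Let $h\equiv+1$, $\beta=1$, $L=\lceil\log_2(1/\epsilon)\rceil$ and $\delta'=\delta/(4L)$.
> 2. While $\beta\ge2\epsilon$:
>    - (a) Run Algorithm 1 on $h$, $\beta$, $\beta/16$, $\delta'$, and obtain $h'$.
>    - (b) Count the mistakes of $h'$ on the next $m=\lceil c\ln(1/\delta')/\beta\rceil$ examples.
>    - (c) If the count exceeds $\beta m/4$, leave the loop. Otherwise set $h\gets h'$ and $\beta\gets\beta/2$.
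>
> **Output:** the result of Algorithm 1 on $h$, $\beta$, $\epsilon$, $\delta/2$.

**Theorem 8.** *For every class of VC dimension at most $d$ and every distribution, with probability at least $1-\delta$ Algorithm 2 outputs a classifier of error at most $\eta+\epsilon$, and it uses*
$$O\Big(\kappa\frac\eta{\epsilon^2}\Big)+\tilde O\Big(\frac\kappa\epsilon\Big)\ \text{ examples}\qquad\text{and}\qquad O\Big(\kappa\frac{\eta^2}{\epsilon^2}\Big)+\tilde O(\kappa)\ \text{ words of memory}.$$
*On the same event, all calls to Keep are regular and their total load obeys the second bound.*

**Proof.** The loop runs at most $L$ times. By a Chernoff bound, except with probability $\delta'$, a test rejects $h'$ if $\mathrm{err}(h')>\beta/2$ and accepts it if $\mathrm{err}(h')\le\beta/8$. As long as the tests behave in this way, $\mathrm{err}(h)\le\beta$, so Theorem 7 applies to every run of Algorithm 1. All tests and runs succeed with probability at least $1-2L\delta'-\delta/2=1-\delta$. We assume this event.

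If a test rejects, then $\beta/8<\mathrm{err}(h')\le\eta+\beta/16$, so $\beta<16\eta$. If none rejects, the loop ends with $\beta<2\epsilon$. In both cases
$$\epsilon\le\beta\le16\eta+2\epsilon,$$
and the final run returns a classifier of error at most $\eta+\epsilon$.

An iteration of the loop reads $\tilde O(\kappa/\beta)$ examples and has load $\tilde O(\kappa)$. The final run reads $O(\kappa\beta/\epsilon^2)+\tilde O(\kappa/\epsilon)$ examples. Its load is
$$O\Big(\kappa\frac{\beta^2}{\epsilon^2}+\kappa\frac\beta\epsilon\log^5\frac4\epsilon\Big)=O\Big(\kappa\frac{\beta^2}{\epsilon^2}+\kappa\log^{10}\frac4\epsilon\Big).$$
Summing gives the stated bounds on the number of examples and on the total load.

The state consists of the stored examples with their positions, the current position, the counter of Step 2(b), and the number of tests passed. The algorithm is deterministic, so these data determine every classifier, family and region constructed so far. Since all calls are regular, the state occupies at most four words per unit of load, plus a constant number of words. $\blacksquare$

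To obtain the upper bound in Theorem 2, take $\delta=1/3$ and halt the learner if it is about to exceed either bound of Theorem 8. For the classes in that theorem, a word is $O(\log n)$ bits.

**Note:** Algorithm 2 never erases a stored example. Theorem 8 therefore also bounds the number of examples ever written to memory.

## 4 Other Types of Access

Algorithm 2 discards most of its input, so it can be accelerated in any model where rare examples can be found quickly. We illustrate this in the model of Salmon, Strelchuk and Gur (2024). There $\mathcal X$ is finite, and the learner may call a unitary that prepares $\sum_{x,y}\sqrt{\mathcal D(x,y)}\,|x,y\rangle$, as well as its inverse. They show that $\tilde O(d/\sqrt\epsilon)$ calls suffice when $\eta=0$. For agnostic learning, Zanger (2023) gives a speedup in $\epsilon$ for a fixed finite class. The following bound depends on the class only through $d$.

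**Corollary 9.** *There is a quantum learner that does not know $\eta$ and that, with probability at least $2/3$, outputs a classifier of error at most $\eta+\epsilon$ after*
$$O\Big(d\,\frac{\eta^{3/2}}{\epsilon^2}\Big)+\tilde O\Big(\frac d{\sqrt\epsilon}\Big)$$
*calls to the unitary and its inverse.*

**Proof.** We use two results of Brassard, Høyer, Mosca and Tapp (2002). Let $F$ be a known set with $\mathcal D(F)=p=\sin^2\varphi$, where $\varphi\in[0,\pi/2]$. Amplitude estimation finds $\varphi$ to within $s$, with failure probability $\zeta$, using $O(\log(1/\zeta)/s)$ calls. If $p>0$, amplitude amplification draws an example from $\mathcal D$ conditioned on $F$ using $O(1/\sqrt p)$ calls in expectation, without knowledge of $p$.

We simulate Algorithm 2 with $\delta=1/100$. Let $n$ and $K$ be the bounds of Theorem 8 on the number of examples and the total load. The algorithm performs at most $r=O(\log^3(2/\epsilon))$ operations on the stream, each a call to Keep or a test.

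To simulate $\mathrm{Keep}(F,b,m)$, find an estimate $\hat\varphi$ within $1/(100r\sqrt m)$ of $\varphi$, with failure probability $1/(100r)$. Mark each of the $m$ positions independently with probability $\sin^2\hat\varphi$, and fill the marked positions by amplitude amplification. A test needs only the marks. When the estimate is accurate, the marks differ from the true ones in total variation by at most
$$\sqrt{1-\cos^{2m}(\varphi-\hat\varphi)}\le\sqrt m\,|\varphi-\hat\varphi|\le\frac1{100r}.$$

We can thus couple the simulation with a classical run so that, with probability at least $0.97$, the two agree throughout and the event of Theorem 8 holds. On that event the estimates cost $\tilde O(\sqrt n)$ calls in total.

Count the cost of filling positions only until the two runs disagree, or until $\sum m$ would exceed $n$ or $\sum mp$ would exceed $K$, the last sum being over calls to Keep. On the event above, none of these happens. Each call contributes $O(m\sqrt p)$ in expectation, and by Cauchy–Schwarz $\sum m\sqrt p\le\sqrt{nK}$. By Markov's inequality, the counted cost is $O(\sqrt{nK})$ with probability at least $0.9$. Finally,
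$$\sqrt{nK}+\tilde O(\sqrt n)=O(d\eta^{3/2}/\epsilon^2)+\tilde O(d/\sqrt\epsilon).\qquad\blacksquare$$

We do not prove a matching quantum lower bound here.

## 5 Conclusions

We have shown that a one-pass agnostic learner can achieve the optimal leading term in the sample complexity while storing only about an $\eta+\epsilon$ fraction of its data. For worst-case classes of at least polylogarithmic dimension, no other use of memory does substantially better.

Several questions remain. Our upper bound counts words and our lower bound counts bits, which leaves a logarithmic gap in the leading term. The lower-order terms carry logarithmic factors that we have not tried to optimize. It would also be valuable to obtain the same guarantee with a learner that is efficient given an optimization oracle for the class.

## Appendix A. Useful Facts

We use the following theorem of Li, Long and Srinivasan (2001), in the form given by Har-Peled and Sharir (2011). There is a universal constant $c_0$ with the following property. Let $Q$ be a distribution, let $\mathcal E$ be a family of sets of VC dimension at most $d$, and let $p,\theta,\delta\in(0,1/2]$. Take an i.i.d. sample from $Q$ of size at least
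$$\frac{c_0}{\theta^2p}\Big(d\ln\frac1p+\ln\frac1\delta\Big).$$
Then, with probability at least $1-\delta$, every $E\in\mathcal E$ satisfies $|\hat Q(E)-Q(E)|\le\theta\max\{Q(E),p\}$.

When all the sets lie in a common set of small probability, the logarithm can be reduced.

**Lemma 10.** *There is a universal constant $c_1$ with the following property. Let $\mathcal D(F)\le b$ and $b'=\min\{b,1\}$. Let $\mathcal E$ be a family of subsets of $F$ of VC dimension at most $d$. Let $0<t\le b'/2$ and $\theta,\delta\in(0,1/2]$, and take an i.i.d. sample from $\mathcal D$ of size*
$$m\ge\frac{c_1}{\theta^2t}\Big(d\ln\frac{b'}t+\ln\frac1\delta\Big).$$
*With probability at least $1-\delta$, at most $2bm$ of the examples lie in $F$, and every $E\in\mathcal E$ satisfies*
$$|\hat{\mathcal D}(E)-\mathcal D(E)|\le\theta\max\{\mathcal D(E),t\}.$$

**Proof.** We may assume $b=b'$. For the analysis, attach an independent uniform coordinate to each example, and use it to enlarge $F$ to a set $F'$ of probability exactly $b$. Let $N$ be the number of examples in $F'$. By a Chernoff bound, $|N-bm|\le\theta bm/4$ with probability at least $1-\delta/2$. This gives the first claim.

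Given such a value of $N$, these examples are i.i.d. from the conditional distribution $Q$ on $F'$. Since $N\ge bm/2$, the theorem above applies with $p=t/b$, accuracy $\theta/4$ and confidence $\delta/2$. We have $\hat{\mathcal D}(E)=(N/m)\hat Q(E)$ and $\mathcal D(E)=bQ(E)$. Hence
$$|\hat{\mathcal D}(E)-\mathcal D(E)|\le\frac Nm\,|\hat Q(E)-Q(E)|+\Big|\frac Nm-b\Big|\,Q(E)\le\frac\theta2\max\{\mathcal D(E),t\}+\frac\theta4\,\mathcal D(E).\qquad\blacksquare$$
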